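# Order-Optimal Predefined-Time Accuracy for Perturbed Integrator Chains with Noisy Output and Unknown Control Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier function adaptation aims to confine a perturbed chain of integrators to a neighborhood of the origin that does not depend on the uncertainty bounds. This paper determines, up to a constant factor, the smallest neighborhood that can be reached in a predefined time and kept afterwards when only a noisy output is measured. The result covers every controllable and observable single-input linear plant of relative degree $r\ge2$. Let $N$ bound the noise and $M$ the matched perturbation, and let the control coefficient vary measurably in $[1-\varepsilon_b,1+\varepsilon_b]$, where $\varepsilon_b<1$. With $\nu=N/(1-\varepsilon_b)^{r-1}$, the optimal radius has order $\nu+\nu^{1/r}M^{1-1/r}$ if the plant has no zeros, and order $\nu+M$ otherwise. No causal controller does better, even if it knows $M$ and $\varepsilon_b$. One controller that knows $N$, but neither $M$ nor $\varepsilon_b$, attains this order from every initial state with a continuous, bounded input. The constants depend only on the nominal plant and the predefined time.

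## 1 Introduction

Lyapunov redesign rejects matched perturbations when their size is known [2]. For a chain of integrators with unknown bounds on the perturbation and on the control coefficient, Estrada, Pérez-Pinacho, Cruz-Ancona and Fridman [1] ask for a controller with three properties:

1. the state enters a chosen neighborhood of the origin by a chosen time;
2. it stays there afterwards;
3. the input is continuous and bounded.

Their design combines a prescribed-time gain [5] with a barrier gain [3], and it uses the exact state. A mechanical system usually provides only noisy positions. One then needs to know which neighborhoods can still be chosen, and how much is lost by not knowing the bounds.

Higher-order barrier designs [4] also use the exact state. Funnel and prescribed performance control have output-feedback versions for minimum-phase systems [6,7], and $\lambda$-tracking tolerates noise at relative degree one [8]. When the uncertainty bounds are known, sliding mode output feedback gives errors of order $N^{(r-i)/r}$ in the $i$-th output derivative [9], with constants that depend on those bounds. Prescribed-time state feedback that is robust to measurement errors is developed in [10].

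On the negative side, singular prescribed-time gains are fragile under noise [11], and predefined performance for all bounded perturbations is impossible under sampling [12]. Limits due to gain budgets are studied in [13], which leaves measurement noise open. Sharp noise limits are available for differentiation [14]. To my knowledge, none of these works determines the best closed-loop accuracy as a function of the uncertainty in the control coefficient.

This paper answers both questions, up to constants, for single-input linear plants of relative degree $r\ge2$.

- **A limit for all controllers.** Under a deadline, an uncertain coefficient amplifies the noise by the factor $(1-\varepsilon_b)^{-(r-1)}$. For the pure chain and for exponentially unstable plants, this remains true without a deadline. Thus no neighborhood can be prescribed independently of $\varepsilon_b$, however small the noise.
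- **Adaptation costs only a constant factor.** A single controller attains the optimal order for all $M$ and $\varepsilon_b$ at once. It replaces the barrier gain by a power law of exponent $r/(r-1)$.
- **No minimum-phase assumption is needed.** Under a deadline, any zero, stable or unstable, adds a term of order $M$ to the radius.

Several tools are borrowed. Soft thresholding is taken from Donoho [16], and polynomial references are used as in [17]. Time-varying control has long been used to overcome zeros [18], whose role in estimation with unknown inputs is classical [19]. Lower bounds from indistinguishable trajectories are standard, see [14,15]. Here that argument is applied to the controller's own input, which yields a cap on the input of every successful controller.

Section 2 states the problem. Section 3 gives the design and the main result, Section 4 treats two mechanical examples, and Section 5 concludes. Technical proofs are in Appendix A.

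**Notation.** $\|\cdot\|$ is the Euclidean norm, $(e_i)$ is the canonical basis, and $J_n$ is the nilpotent Jordan block. Write $s_+=\max(s,0)$. The positive constants $K$, $c$ and the exponent $p$ may change from line to line. They depend only on the nominal plant and on $T$.

## 2 Problem Statement

Consider

$$
\dot x=J_nx+e_n\big[a^Tx+b(t)u+f(t)\big],\qquad y=Cx+\eta(t),\tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R$ and $b=1+\delta_b$. The output $y$ may be a vector. The vector $a$ and the matrix $C$ are known, and $A:=J_n+e_na^T$.

The case $a=0$ is the chain of [1], with the known part of the coefficient absorbed into $u$. Every controllable single-input linear plant with matched uncertainty takes the form (1) in suitable coordinates.

**Assumption 1.** The signals $f,\delta_b,\eta$ are measurable and satisfy $|f|\le M$, $|\delta_b|\le\varepsilon_b$ and $\|\eta\|\le N$, where $M,N>0$ and $0\le\varepsilon_b<1$.

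Let $v(s)=(1,s,\dots,s^{n-1})^T$, and let $q$ be the degree of the vector polynomial $Cv(s)$. The *relative degree* is $r=n-q$. A *zero* is a complex number $s$ with $Cv(s)=0$. Set $\chi=1$ if the plant has a zero and $\chi=0$ otherwise.

**Assumption 2.** The pair $(C,A)$ is observable and $r\ge2$.

The condition $r\ge2$ says that $x_n$ does not appear in the output. Define

$$
\beta=1-\varepsilon_b,\quad \gamma=1-\frac1r,\quad \nu=\frac{N}{\beta^{r-1}},\quad
R=\nu+\nu^{1/r}M^{\gamma}+\chi M.\tag{2}
$$

A *controller* is a rule that specifies which records $(y,u)$ on intervals $[0,t]$ are allowed, with $u$ integrable. Restrictions of allowed records to shorter intervals $[0,t']$ must also be allowed. An *execution* is a solution of (1), from any initial state and with signals satisfying Assumption 1, whose records are all allowed.

Controllers are required to be *well posed*: every initial state, and every execution on a finite interval, can be continued to $[0,\infty)$ under any admissible future values of $(f,\delta_b,\eta)$. This definition includes dynamic, time-varying, sampled and set-valued feedback. It imposes no limit on memory or input amplitude.

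The problem is to find the smallest $\varrho$ for which some controller guarantees

$$
\|x(t)\|\le\varrho\quad\text{for all }t\ge T\text{ and all executions},\tag{3}
$$

and to attain it, up to a constant, without knowing $M$ or $\varepsilon_b$.

## 3 Control design and main result

The following heuristic motivates the design. Under an input of amplitude $U$, a change in $b$ stays hidden in the noise for a time of order $(N/U)^{1/r}$. During that time it displaces the state by about $N^{1/r}U^\gamma$. Keeping the radius $\varrho$ therefore limits $U$ to about $N(\varrho/N)^{1/\gamma}$.

On the other hand, the weakest effective input $\beta U$ must be at least of order $\varrho+M$. These two requirements give the first two terms of $R$. The controller below applies a fixed fraction of the largest safe input for the current error.

Throughout, $L=\min(1,T/3)$.

### 3.1 State estimate

Choose a row of $C$ whose polynomial has degree $q$, and normalize it to be monic. This gives a measured signal $y_0=\psi+\eta_0$, where $|\eta_0|\le KN$ and $\psi$ is $x_{q+1}$ plus a combination of $x_1,\dots,x_q$. Put

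$$
\omega=(x_1,\dots,x_q)^T,\qquad Y=(\psi,\dot\psi,\dots,\psi^{(r-1)})^T .
$$

The map $x\mapsto(\omega,Y)$ is triangular and invertible. For constant matrices $F,H,H_0$,

$$
\dot\omega=F\omega+e_q\psi,\qquad Cx=H\omega+H_0\psi .\tag{4}
$$

If $q=0$, the variable $\omega$ is absent.

*Estimate of $Y$.* Fix a smooth kernel $\vartheta\ge0$ with support in $(0,1)$ and integral one. For $h_j=2^{-j}L$ and $t\ge L$, let $Y_j(t)$ have components

$$
h_j^{-i}\int_0^1\vartheta^{(i)}(\theta)\,y_0(t-h_j\theta)\,d\theta,\qquad i=0,\dots,r-1 .
$$

The contribution of $\eta_0$ to $Y_j$ has norm at most $K_0Nh_j^{1-r}$, with a known constant $K_0$. Set $\mu_j=4K_0Nh_j^{1-r}$ and

$$
\hat Y=Y_0+\sum_{j\ge1}\operatorname{soft}_{\mu_j}(Y_j-Y_{j-1}),\qquad
\operatorname{soft}_\mu(d)=\Big(1-\frac{\mu}{\|d\|}\Big)_+d,\tag{5}
$$

with $\operatorname{soft}_\mu(0)=0$.

*Estimate of $\omega$.* If $\chi=0$, let $\hat\omega(t)$ be the least-squares estimate for (4) on $[t-L,t]$, with $y_0$ and $y$ in place of $\psi$ and $Cx$.

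If $\chi=1$, the controller makes *pauses*, which are intervals of length at most $L$ on which $u=0$. At the end of each pause, compute the least-squares estimate of $x$ for the model $\dot x=Ax$, $y=Cx$ on that pause. Reset $\hat\omega$ to its first $q$ components, and then propagate $\dot{\hat\omega}=F\hat\omega+e_qy_0$.

Let $\hat x$ be the state corresponding to $(\hat\omega,\hat Y)$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $t\ge L$, let $0<h\le L$, and let $u$ be bounded on $[0,t]$. If $\chi=1$, suppose that the last pause had length at least $h$ and ended in $[t-L,t]$. Then (5) has finitely many nonzero terms, and*

$$
\|\hat x(t)-x(t)\|\le Kh^{-p}(N+\chi M)+KN^{1/r}\Big(M+\sup_{[t-h,t]}(\|x\|+|u|)\Big)^{\gamma}.\tag{6}
$$

### 3.2 Reaching and holding phases

Start with the pause $u=0$ on $[0,L]$. Let $k_*\ge1$ be the least integer such that $2^{k_*}N\ge\|\hat x(L)\|$. Divide the remaining time into stages $[t_k,t_{k+1})$, where $t_1=L$ and

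$$
\ell_k=t_{k+1}-t_k=\begin{cases}L/(k_*+1-k)^2,&1\le k\le k_*,\\ L,&k>k_*.\end{cases}\tag{7}
$$

The first $k_*$ stages form the reaching phase. It ends before $L(1+\pi^2/6)<T$. Its fastest stages come first, so the later stages remove the errors caused by their noise amplification.

The *active part* of stage $k$ starts at $a_k=t_k+\chi\ell_k/2$. Let $\pi_k$ be the polynomial of degree at most $2n-1$ for which $x^d=(\pi_k,\dot\pi_k,\dots,\pi_k^{(n-1)})^T$ satisfies

$$
x^d(a_k)=\hat x(a_k),\qquad x^d(t_{k+1})=0 .
$$

With $\sigma=\hat x_n-x^d_n$, the control law is

$$
u=\begin{cases}w_k,&t_k\le t<a_k,\\ w_k-\varphi(\sigma),&a_k\le t<t_{k+1},\end{cases}
\qquad
\varphi(\sigma)=N\Big(\frac{\kappa|\sigma|}{N}\Big)^{\frac r{r-1}}\operatorname{sign}\sigma .\tag{8}
$$

Here $\kappa\in(0,1]$ is a constant, and $w_k$ is the ramp

$$
w_k(t)=u(t_k^-)\Big(1-\frac{t-t_k}{\delta_k}\Big)_+,\qquad
\delta_k=\min\Big\{\frac{\ell_k}4,\frac{N}{|u(t_k^-)|}\Big\},
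$$

with $w_k=0$ if $u(t_k^-)=0$. Since $\sigma(a_k)=0$, the ramp makes $u$ continuous. It also satisfies $\int|bw_k|\le N$. If $\chi=1$, the pause of stage $k$ is $[t_k+\ell_k/4,\,a_k]$.

Let $Z_k=\sup|\sigma|+\sup\|\hat x-x\|$, with both suprema taken over the active part of stage $k$. Put $Z_0=Z_{-1}=\|x(L)\|$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There is $\kappa>0$, depending only on $A,C,T$, for which the closed loop has a unique global solution with continuous input. For every $k\ge1$,*

$$
Z_k\le\tfrac18(Z_{k-1}+Z_{k-2})+K\ell_k^{-p}R,\tag{9}
$$

*and throughout stage $k$,*

$$
\|x\|\le K\ell_k^{-n}(Z_{k-1}+Z_k+R),\qquad |u|\le\varphi(Z_{k-1})+\varphi(Z_k).\tag{10}
$$

### 3.3 An input limit for every controller

Let $\alpha(s)=\det(sI-A)$, so that $\alpha(\frac d{dt})x_1=bu+f$. Fix a root $\lambda$ of $\alpha$, and apply the polynomial $\alpha(s)/(s-\lambda)$, with $s=\frac d{dt}$, to $x_1$. The result $z$ is a complex linear function of $x$, with coefficient one on $x_n$. It satisfies

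$$
\dot z=\lambda z+bu+f,\qquad |z|\le K\|x\|.\tag{11}
$$

For the pure chain, $z=x_n$. Define $g(\tau)=\max_{0\le\theta\le\tau}\|Ce^{A\theta}e_n\|$.

**Lemma 3.** *Let $\beta\le1/2$ and take any controller. Consider an execution with $b=\beta$ and $\eta=0$ on $I=(t,t+\tau]$. Suppose that $|z(t+\tau)|\le B$, with $B>0$, for all executions that agree with it on $[0,t]$. If $|\operatorname{Re}\lambda|\,\tau\le1/2$ and $8Bg(\tau)\le N$, then*

$$
\int_I|u|\le32B .
$$

### 3.4 Main Result

**Theorem 1.** *Consider (1) under Assumptions 1 and 2, and fix $T>0$. There are constants $K,c>0$, depending only on $A,C,T$, such that the following hold for all $M$, $N$ and $\varepsilon_b$.*

**(A)** *The controller (5), (7), (8) uses neither $M$ nor $\varepsilon_b$. From every initial state, its input is continuous and bounded, and*

$$
\|x(t)\|\le KR\qquad\text{for all }t\ge T .
$$

*If the plant has no zeros, then also $|u(t)|\le K(\nu+M)/\beta$ for $t\ge T$.*

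**(B)** *If any controller guarantees (3), then $\varrho\ge cR$. That controller may depend on $M$, $N$ and $\varepsilon_b$.*

**(C)** *Suppose that $A$ has an eigenvalue with positive real part, or an eigenvalue on the imaginary axis with multiplicity at least $r$. If any controller guarantees $\limsup_{t\to\infty}\|x(t)\|\le\varrho$ for all executions, then*

$$
\varrho\ge c\,(\nu+\nu^{1/r}M^\gamma),
$$

*where $c$ depends only on $A$ and $C$.*

*Proof.* Parts (B) and (C) are derived from Lemma 3 in Appendix A.4. Part (A) takes two steps.

*Step 1: the initial size.* Since $u=0$ on $[0,L]$, one has $\sup_{[0,L]}\|x\|\le K(Z_0+M)$. Lemma 1 with $h=L$ and Young's inequality give $\|\hat x(L)-x(L)\|\le Z_0/2+KR$. Hence $Z_0\le2^{k_*+1}N+KR$.

*Step 2: contraction.* Put $Q_k=Z_k+Z_{k-1}/4$. By (9),

$$
Q_k\le \tfrac12Q_{k-1}+K\ell_k^{-p}R .
$$

For $k\ge k_*$ and $1\le i\le k$, the schedule (7) gives $\ell_i\ge L/(k+1-i)^2$. Therefore

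$$
Q_k\le2^{-k}Q_0+KR\sum_{j\ge0}2^{-j}(j+1)^{2p}\le KR\qquad(k\ge k_*).
$$

For $k>k_*$ one has $\ell_k=L$, so (10) yields $\|x\|\le KR$ and $|u|\le2\varphi(KR)$ on these stages. They cover $[T,\infty)$. On $[0,T]$ the input is bounded by continuity.

Finally,

$$
N(\nu/N)^{1/\gamma}=\nu/\beta,\qquad N(\nu^{1/r}M^\gamma/N)^{1/\gamma}=M/\beta .
$$

These identities give the input bound when $\chi=0$. ∎

For the chain of [1] with a position sensor, the dependence on $T$ can also be determined.

**Corollary 1.** *Let $a=0$, $n\ge2$ and $y=x_1+\eta$, under Assumption 1. Up to factors depending only on $n$, the infimal radius in (3) is*

$$
\frac{N\max(1,T^{1-n})}{(1-\varepsilon_b)^{n-1}}+N^{1/n}\Big(\frac{M}{1-\varepsilon_b}\Big)^{1-1/n}.
$$

*This order is attained without knowledge of $M$ or $\varepsilon_b$.*

*Proof.* For $T\ge1$, use (A) with deadline one, together with (C).

For $T<1$, set $\tilde x_i(t)=T^{i-1}x_i(Tt)$. This gives the same plant with deadline one and perturbation bound $T^nM$. Since $\|x\|\le T^{1-n}\|\tilde x\|$, part (A) gives the upper bound. Inequality (A.5) below, applied to $z=\tilde x_n$, gives $\varrho\ge c\nu T^{1-n}$. Part (C) gives the second term of the lower bound. ∎

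**Remark 1.** If $\chi=0$ and $M\ge\nu$, the input after time $T$ is at most a constant times $M/(1-\varepsilon_b)$. This is the gain used by the classical redesign when both bounds are known.

**Remark 2.** Knowledge of $N$ cannot be dropped from (A). Suppose one controller achieved $KR$ for all $M$ and $N$ in the setting of Corollary 1. Take $b=1$, $f=0$ and $\eta=N\sin\Omega t$. The same record arises from the state $x+(\eta,\dots,\eta^{(n-1)})^T$, with perturbation $\eta^{(n)}$ and no noise. Letting the noise bound tend to zero in this second description forces $x_1=-\eta$ for $t\ge T$. Then $\sup_{t\ge T}|x_2|=N\Omega$, which contradicts the first guarantee for large $\Omega$.

## 4 Examples

The two mechanical systems of [1] are treated here analytically.

### 4.1 Torsional spring-damper

With an angle sensor, $n=r=2$ and there are no zeros. The optimal radius for a fixed deadline has order

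$$
\frac{N}{1-\varepsilon_b}+\sqrt{\frac{NM}{1-\varepsilon_b}} .\tag{12}
$$

Up to constants, a radius $\varrho$ can therefore be prescribed exactly when $N\le(1-\varepsilon_b)\min(\varrho,\varrho^2/M)$.

### 4.2 Linearized Furuta pendulum

Near the upright position, the arm angle $\theta_r$ and the pendulum angle $\theta_p$ obey

$$
\ddot\theta_r=c_1\theta_p+c_2(bu+f),\qquad \ddot\theta_p=c_3\theta_p+c_4(bu+f).
$$

The constants are positive, and $c_1c_4\ne c_2c_3$. The characteristic polynomial is $s^2(s^2-c_3)$. The two output polynomials are $c_2s^2+c_1c_4-c_2c_3$ and $c_4s^2$, which have no common root.

With both angles measured, $r=2$ and $\chi=0$, so the optimal radius again has order (12). By part (C), removing the deadline does not improve this order. With only the arm angle measured, the plant is still observable but has zeros, and the order for a fixed deadline becomes $N/(1-\varepsilon_b)+M$.

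## 5 Conclusion

For controllable and observable single-input linear plants of relative degree at least two, formula (2) gives the best predefined-time state accuracy available from a noisy output, up to a constant. One controller with continuous input attains it without knowing the bounds on the perturbation or on the control coefficient.

The lower bounds use coefficients that may switch rapidly, as the uncertainty model of [1] permits. They do not address slowly varying coefficients. The controller stores a window of past outputs, and its constants have not been optimized.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

*The error in $Y$.* Let $D(h)$ be the essential supremum of $\|\dot Y\|$ on $[t-h,t]$. By (1),

$$
D(h)\le K\Big(M+\sup_{[t-h,t]}(\|x\|+|u|)\Big).
$$

Integration by parts shows that the noise-free part of $Y_j(t)$ is $\int_0^1\vartheta(\theta)Y(t-h_j\theta)\,d\theta$. This is within $h_jD(h_j)$ of $Y(t)$.

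Hence $Y_j-Y_{j-1}=d_j+n_j$, where the noise-free part satisfies $\|d_j\|\le3h_jD(2h_j)$ and the noise part satisfies $\|n_j\|\le\mu_j/2$. The noise-free part of $Y_0$ plus $\sum_{j\ge1}d_j$ equals $Y(t)$.

The $j$-th term of (5) has norm at most $(\|d_j\|-\mu_j/2)_+$. It therefore vanishes whenever

$$
3h_j^rD(L)\le2K_0N,\tag{A.1}
$$

so the sum is finite. That term also differs from $d_j$ by at most $2\min(\mu_j,\|d_j\|)$.

The noise in $Y_0$ and the indices with $2h_j>h$ contribute at most $KNh^{1-r}$ to the error. The remaining indices contribute at most

$$
K\sum_j\min\big(Nh_j^{1-r},\,h_jD(h)\big)\le KN^{1/r}D(h)^\gamma .
$$

The last inequality follows by splitting the sum at $h_j^r=N/D(h)$. Both parts are geometric because $r\ge2$.

*The error in $\omega$.* For an observable linear system, the observability Gramian $W(h)$ on a window of length $h$ is positive definite for $h>0$ and analytic in $h$. Thus $\|W(h)^{-1}\|\le Kh^{-p}$ for $0<h\le1$. By variation of constants, the error of the least-squares state estimate is at most $Kh^{-p}$ times a bound on the unmodeled input and the output error.

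If $\chi=1$, apply this to $(C,A)$ on the last pause. The error is at most $Kh^{-p}(N+M)$. Propagating $\hat\omega$ for a time at most $L$ preserves this bound, with a larger $K$.

Now let $\chi=0$ and $q>0$. The matrix $F$ is the companion matrix of the chosen row polynomial. Its eigenvectors are multiples of $(1,s,\dots,s^{q-1})^T$, where $s$ is a root of that polynomial. The matrix $H$ maps this vector to $Cv(s)\ne0$, so $(H,F)$ is observable by the eigenvector test. Replacing $\psi$ and $Cx$ in (4) by their measurements causes errors of size at most $KN$. Hence $\|\hat\omega-\omega\|\le KN$.

Combining the two errors gives (6). ∎

### A.2 Proof of Lemma 2

In Steps 1–3, the constants $K$ do not depend on $\kappa$. Write $Z_k=S_k+E_k$, where $S_k=\sup|\sigma|$ and $E_k=\sup\|\hat x-x\|$ on the active part. Put $\ell_0=L$ and

$$
W_k=Z_{k-2}+Z_{k-1}+Z_k+R,\qquad D_k=M+\ell_k^{-n}W_k .
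$$

The schedule satisfies $\ell_{k-1}\ge\ell_k/4$.

**Step 1: the state.** On the active part, $|x_n-x_n^d|\le Z_k$. Also $\|x(a_k)-x^d(a_k)\|\le Z_k$. Integrating along the chain gives $\|x-x^d\|\le KZ_k$ there. In particular $\|x(t_{k+1})\|\le KZ_k$, and this also holds for $k=0$.

On $[t_k,a_k]$, variation of constants gives $\|x\|\le K(Z_{k-1}+N+\chi M)$. Hence $\|\hat x(a_k)\|\le K(Z_{k-1}+Z_k+R)$. Scaling the interpolation problem to unit length gives

$$
\|x^d\|+|\pi_k^{(n)}|\le K\ell_k^{-n}\|\hat x(a_k)\| .
$$

This proves the first bound in (10). It follows that

$$
\sup_{\text{stages }k-1,\,k}\|x\|+\sup_{[a_k,t_{k+1}]}|\pi_k^{(n)}|\le KD_k .\tag{A.2}
$$

For $k=1$, stage $0$ means $[0,L]$, on which $\|x\|\le K(Z_0+M)$.

**Step 2: the estimate.** Each ramp vanishes after the first quarter of its stage. Thus $|u|\le\varphi(Z_{k-1})$ on the second half of stage $k-1$, and $|w_k|\le\varphi(Z_{k-1})$. This proves the second bound in (10).

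Apply Lemma 1 with $h=\ell_k/8\le\ell_{k-1}/2$. The exponent in (8) was chosen so that

$$
N^{1/r}\varphi(Z)^\gamma=\kappa Z\qquad(Z\ge0).
$$

Using (A.2) and subadditivity of the power $\gamma$, one obtains

$$
E_k\le K\ell_k^{-p}R+K\kappa(Z_{k-1}+Z_k)+KN^{1/r}D_k^\gamma .\tag{A.3}
$$

**Step 3: the tracking error.** On the active part, define

$$
e=x_n-x_n^d-\int_{a_k}^tbw_k .
$$

Then $|e(a_k)|\le E_k$ and $|e-\sigma|\le E_k+N$. Moreover,

$$
\dot e=-b\varphi(\sigma)+\big(a^Tx+f-\pi_k^{(n)}\big),
$$

and the bracket is bounded by $KD_k$. Define $\sigma_*$ by $\beta\varphi(\sigma_*)=KD_k$, so that $\sigma_*=\kappa^{-1}\nu^{1/r}(KD_k)^\gamma$.

Whenever $|e|>E_k+N+\sigma_*$, the variable $\sigma$ has the sign of $e$ and $|\sigma|>\sigma_*$. At almost every such time, $|e|$ has nonpositive derivative. Therefore $|e|\le E_k+N+\sigma_*$ throughout, and

$$
S_k\le2E_k+2N+K\kappa^{-1}\nu^{1/r}D_k^\gamma .\tag{A.4}
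$$

**Step 4: closing the loop.** Since $N\le\nu$, inequalities (A.3) and (A.4) give

$$
Z_k\le K_*\kappa W_k+K\ell_k^{-p}R+K\kappa^{-1}\nu^{1/r}D_k^\gamma ,
$$

where $K_*\ge1$ does not depend on $\kappa$. Fix $\kappa=1/(18K_*)$. Next,

$$
\nu^{1/r}D_k^\gamma\le R+\big(\ell_k^{-n(r-1)}\nu\big)^{1/r}W_k^\gamma .
$$

By Young's inequality, the last term in the bound for $Z_k$ is at most $W_k/18+K\ell_k^{-n(r-1)}R$. After increasing $p$, this gives $Z_k\le W_k/9+K\ell_k^{-p}R$. Rearranging yields (9).

**Step 5: existence and uniqueness.** Suppose a solution with continuous input exists up to some time $t\ge L$. By (A.1), all terms of (5) beyond a fixed index vanish as long as $\|x\|+|u|$ stays below its previous maximum plus one.

Truncate the sum at that index. Between the scheduled switching times, the closed loop is then a retarded functional differential equation. It is measurable in time and locally Lipschitz in the past state, since thresholding is Lipschitz and $\varphi$ is continuously differentiable. It has a unique local continuation with continuous input. For a short time, this continuation also solves the untruncated equation.

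Steps 1–4 apply to any compact initial part of a stage on which the solution exists, with the suprema taken over that part. They bound $x$ and $u$ independently of its length. A single truncation therefore works throughout the stage, and the solution extends to its end. Induction on $k$ completes the proof. ∎

### A.3 Proof of Lemma 3

The following *hiding argument* is used repeatedly. Take an execution with $\eta=0$ on $(t,t']$. On that interval keep $u$, and replace $(b,f)$ by an admissible pair $(\tilde b,\tilde f)$. The state changes by $\Delta$, where

$$
\dot\Delta=A\Delta+e_n\big[(\tilde b-b)u+\tilde f-f\big],\qquad\Delta(t)=0 .
$$

If $\|C\Delta\|\le N$ on $(t,t']$, the noise $\tilde\eta=-C\Delta$ reproduces the original record. Hence $x+\Delta$ is also an execution on $[0,t']$. By well-posedness, it can be continued.

Now suppose $\int_I|u|>32B$. Put $\phi(\theta)=e^{\lambda(t+\tau-\theta)}u(\theta)$, so that $|\phi|\ge|u|/2$ on $I$. Partition $I$ into four measurable sets according to the quadrant containing $\phi$. One of them has a measurable subset $I'$ with $\int_{I'}|u|=8B$.

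Set $\tilde b=\beta+\mathbf 1_{I'}$ and $\tilde f=f$. This is admissible because $\beta+1\le2-\beta$. The change is hidden because $\|C\Delta\|\le8Bg(\tau)\le N$.

By (11), the two executions have values of $z(t+\tau)$ that differ by

$$
\Big|\int_{I'}\phi\Big|\ge\frac1{\sqrt2}\int_{I'}|\phi|\ge2\sqrt2\,B>2B .
$$

This contradicts the assumed bound. ∎

### A.4 Proof of Theorem 1, parts (B) and (C)

Since $CA^ie_n=0$ for $i\le r-2$, one has $g(\tau)\le K_1\tau^{r-1}$ for $\tau\le1$. Choose $\tau_0\in(0,1]$ with $|\lambda|\tau_0\le1/2$. The two conditions on $\tau$ in Lemma 3 hold for every window of length at most

$$
\tau(B)=\min\Big\{\tau_0,\Big(\frac N{8K_1B}\Big)^{1/(r-1)}\Big\}.
$$

In (B), $\lambda$ is any eigenvalue. In (C), choose an eigenvalue with positive real part if there is one. Otherwise, choose an eigenvalue on the imaginary axis with the largest multiplicity $m$, so that $m\ge r$.

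It suffices to bound $\varrho$ from below by each term separately.

**Step 1: the term $\nu$ under a deadline.** Let $B(t)$ be the supremum of $|z(t)|$ over all executions. We show that

$$
B(T)\ge c\nu .\tag{A.5}
$$

Assume $B(T)<\infty$. To an execution with $\eta=0$, add the free motion $\Delta(t)=cNe^{A(t-T)}e_n$, with $c$ so small that $\|C\Delta\|\le N$ on $[0,T]$. With noise $-C\Delta$, the record is unchanged. Hence $2B(T)\ge cN$, which proves (A.5) for $\beta>1/2$.

Let $\beta\le1/2$. Take $B_0=KB(T)$, with $K\ge1$ so large that $\tau(B)$ equals its second expression for all $B\ge B_0$. Starting from $s_0=T$, define

$$
s_{j+1}=(s_j-\tau(B_j))_+,\qquad B_{j+1}=e^{|\lambda|(s_j-s_{j+1})}(1+64\beta)B_j .
$$

We claim that $B(s_j)\le B_j$ for all $j$. Assume this for $j$. Continue any execution on $[0,s_{j+1}]$ with $b=\beta$, $f=0$ and $\eta=0$. Lemma 3 and (11) give

$$
\big|z(s_j)-e^{\lambda(s_j-s_{j+1})}z(s_{j+1})\big|\le64\beta B_j .
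$$

Thus $|z(s_{j+1})|\le B_{j+1}$, which proves the claim.

Initial states are arbitrary, so $B(0)=\infty$. Therefore no $s_j$ equals zero, and $\sum_j\tau(B_j)\le T$. Since $B_j\le e^{|\lambda|T+64\beta j}B_0$,

$$
T\ge c\Big(\frac N{B_0}\Big)^{1/(r-1)}\sum_{j\ge0}e^{-64\beta j/(r-1)}\ge\frac c\beta\Big(\frac N{B_0}\Big)^{1/(r-1)} .
$$

This proves (A.5). Hence $\varrho\ge c\nu$ in (B).

**Step 2: a history after which the bound is uniform.** Fix $\varrho'>\varrho$. There is an execution on some interval $[0,t_0]$ all of whose continuations satisfy $\|x(t)\|\le\varrho'$ for $t\ge t_0$.

In (B), take any execution on $[0,T]$. In (C), suppose no such history exists. Then every finite execution can be extended by one time unit, and then further until $\|x\|>\varrho'$. Repeating this produces an execution with $\limsup\|x\|\ge\varrho'$, a contradiction.

Let $B$ be the supremum of $|z(t)|$ over these continuations and all $t\ge t_0$. Then $B\le K\varrho'$. Also $B>0$, because a short hidden change in $f$ changes $z$. The next two steps bound $\varrho'$ from below, and one then lets $\varrho'\downarrow\varrho$.

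**Step 3: the term $\nu$ in (C).** Start from a continuation with $f=0$ and $\eta=0$. For large $t'$, replace $f$ on $(t_0,t']$ by

$$
\tilde f(t)=M\operatorname{sign}\operatorname{Re}e^{\lambda(t'-t)} .
$$

The resulting change in $z(t')$ has real part $M\int_0^{t'-t_0}|\operatorname{Re}e^{\lambda\theta}|\,d\theta$. This tends to infinity with $t'$. Stop at the first time when $\|\Delta\|=N/\|C\|$. The hiding argument gives $2\varrho'\ge N/\|C\|$.

It remains to treat $\beta$ below a small constant, which we take to be at most $1/256$. Choose a continuation and a time $\bar t\ge t_0$ with $|z(\bar t)|\ge B/2$. From $\bar t$ on, set $b=\beta$, $f=0$ and $\eta=0$.

Let $\tau$ satisfy the two conditions of Lemma 3, and put $\bar\tau=\tau/(256\beta)$. Cover $[\bar t,\bar t+\bar\tau]$ by windows of length $\tau$. Since $\operatorname{Re}\lambda\ge0$, on that interval

$$
\big|e^{-\lambda(t-\bar t)}z(t)-z(\bar t)\big|\le32\beta B\Big(1+\frac{\bar\tau}\tau\Big)\le\frac B4 .\tag{A.6}
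$$

*Case $\operatorname{Re}\lambda>0$.* Take $\tau=\tau(B)$. By (A.6), $B\ge e^{\bar\tau\operatorname{Re}\lambda}B/4$, so $\tau(B)\le K\beta$. For small $\beta$, this forces $\tau(B)$ to equal its second expression. Hence $B\ge c\nu$, and so $\varrho'\ge c\nu$.

*Case $\operatorname{Re}\lambda=0$.* By the choice of $\lambda$ and $m$,

$$
g(\tau)\le K_2\max(\tau^{r-1},\tau^{m-1})\qquad\text{for all }\tau>0 .
$$

Choose $\tau$ so that $8K_2B\max(\tau^{r-1},\tau^{m-1})=N$. Put $\alpha_m(s)=\alpha(s)/(s-\lambda)^m$ and

$$
\zeta(t)=e^{-\lambda(t-\bar t)}\,\alpha_m\big(\tfrac d{dt}\big)x_1(t).
$$

Then $|\zeta|\le K\varrho'$ and $\zeta^{(m-1)}=e^{-\lambda(t-\bar t)}z$. After multiplying $\zeta$ by a constant of modulus one, (A.6) gives $\operatorname{Re}\zeta^{(m-1)}\ge B/4$ on an interval of length $\bar\tau$.

Taking the finite difference of order $m-1$ with step $\bar\tau/(m-1)$ yields $\varrho'\ge cB\bar\tau^{\,m-1}$. Together with $\varrho'\ge cB$ and $m\ge r$, this gives

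$$
\varrho'\ge cB\max(1,\tau/\beta)^{m-1}\ge cB\beta^{1-r}\max(\tau^{r-1},\tau^{m-1})\ge c\nu .
$$

**Step 4: the term $\nu^{1/r}M^\gamma$ in (B) and (C).** If $M\le\nu$, this term is at most $\nu$ and is already covered. Assume $M>\nu$.

Let $\beta>1/2$. In a continuation with $f=0$ and $\eta=0$, change $f$ to $M$ on a window of length $\tau=c(N/M)^{1/r}\le\tau_0$. For small $c$, the change is hidden, since $\|C\Delta\|\le K_1M\tau^r\le N$. It moves $z$ by at least $M\tau/2$. Hence $B\ge cN^{1/r}M^\gamma\ge c\nu^{1/r}M^\gamma$.

Let $\beta\le1/2$. Continue with $b=\beta$, $f=M$ and $\eta=0$. Average (11) over intervals whose length tends to infinity, and apply Lemma 3 on windows of length $\tau(B)$. This gives

$$
M\le|\lambda|B+\frac{32\beta B}{\tau(B)}\le KB+KB^{1/\gamma}\nu^{-1/(r-1)} .
$$

Therefore $B\ge c\min(M,\nu^{1/r}M^\gamma)=c\nu^{1/r}M^\gamma$. In both cases, $\varrho'\ge c\nu^{1/r}M^\gamma$.

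**Step 5: the term $\chi M$ in (B).** Suppose $Cv(s)=0$ for some complex $s$. To an execution with $f=0$, add

$$
\Delta(t)=cM\operatorname{Re}\big(e^{s(t-T)}v(s)\big),\qquad
\tilde f(t)=cM\operatorname{Re}\big(e^{s(t-T)}\alpha(s)\big).
$$

Then $\dot\Delta=A\Delta+e_n\tilde f$ and $C\Delta=0$. For small $c$, one has $|\tilde f|\le M$ on $[0,T]$. The two executions have the same record, and their values of $x_1(T)$ differ by $cM$. Hence $2\varrho\ge cM$.

Steps 1, 2, 4 and 5 prove (B). Steps 2, 3 and 4 prove (C), and their constants do not involve $T$. ∎
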